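# Lower bounds for the semidefinite programming hierarchy for binary codes

Claude

*Autonomous unpublished manuscript*

**Abstract** Laurent showed that each fixed level $\ell^{(k)}(n,d)$ of Lasserre's hierarchy of upper bounds on the code size $A(n,d)$ can be approximated in time polynomial in $n$. We prove that no fixed level determines $A(n,d)$ for all $n$ and $d$, even after rounding down. First, for every $k$ and all sufficiently large $n$ with $4^k\mid n+1$, the bound $\ell^{(k)}(n,3)$ equals the sphere-packing bound $2^n/(n+1)$. If moreover $3\mid n+1$, it exceeds $A(n,3)$ by at least $(8-o(1))2^n/n^3$. Second, for every sufficiently large $n$ there is a $d>n/2$ such that $\ell^{(k)}(n,d)\ge A(n,d)+1$ for all $k\le\max\{n^{1/12\cdot 12/5}/12,\,A(n,d)/4\}$, that is, up to a level of order $n^{1/5}$. Since level $A(n,d)$ is always exact, this locates the first exact level for these instances within a factor of four.

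**Keywords** Binary code · Lasserre hierarchy · Integrality gap · Perfect code · Plotkin bound

**Mathematics Subject Classification** 90C22 · 90C27 · 94B65 · 20C30

## 1 Introduction

We study how closely semidefinite programming can approach $A(n,d)$, the largest number of words in $\mathbb F_2^n$ at pairwise Hamming distance at least $d$. This is the stability number of the graph $\mathcal G(n,d)$ that joins distinct words at distance less than $d$.

For a vector $y$ indexed by the sets of at most $2k$ words, let $M_k(y):=(y_{S\cup S'})_{|S|,|S'|\le k}$. Level $k\ge1$ of Lasserre's hierarchy [9] is

$$\ell^{(k)}(n,d):=\max\sum_x y_{\{x\}}\quad\text{s.t.}\quad M_k(y)\succeq0,\quad y_\emptyset=1,\quad y_e=0\ \text{ for all edges } e. \tag{1}$$

Adding the inequalities

$$0\le y_S\le y_{S'}\qquad(S'\subseteq S,\ |S|\le 2k) \tag{2}$$

gives the bound $\ell_+^{(k)}(n,d)$. These inequalities follow from the principal minors of order at most two of $M_{2k}(y)$. Hence

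$$A(n,d)\le\ell^{(2k)}(n,d)\le\ell^{(k)}_+(n,d)\le\ell^{(k)}(n,d). \tag{3}$$

Equality holds throughout when $k\ge A(n,d)$.

Laurent [11] proved that, for fixed $k$, these bounds are computable to any precision in time polynomial in $n$. The bound $\ell_+^{(1)}$ is that of Delsarte [5]. Schrijver's bound [20] and Laurent's strengthenings $\ell_+$ and $\ell_{++}$ lie between $\ell^{(1)}_+$ and $\ell^{(2)}_+$. One may therefore ask whether some fixed level already gives $A(n,d)$, which would make this number computable in time polynomial in $n$. Lower bounds for general graphs do not answer the question, since there is only one graph for each pair $(n,d)$.

The first level is well understood in several respects. Best and Brouwer [1] evaluated it for $d=3$. Liu [12] proved gaps between Delsarte's bound and $A(n,6)$. Its asymptotic rate was studied by Samorodnitsky [18] and recently by Salmon [17]. At the second level, the computations of Gijswijt, Mittelmann and Schrijver [6] include individual instances where the bound is not exact. To our knowledge, it had not been ruled out that some higher fixed level is always exact.

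We rule this out in two ways. In Sect. 3 (Theorem 1) we show that, for every $k$,

$$\ell^{(k)}(n,3)=\frac{2^n}{n+1}\qquad\text{if } 4^k\mid n+1\text{ and } n\ge n_0(k).$$

At these lengths level $k$ does not improve on Delsarte's bound at all, although a perfect code exists only when $n+1$ is a power of two. If also $3\mid n+1$, then Johnson's elementary bound [8] is smaller by about $8\cdot2^n/n^3$.

In Sect. 4 (Theorem 2) we let the level grow. For $d>n/2$ put $P:=2d/(2d-n)$. We show that

$$P-\tfrac12\le\ell^{(k)}_+(n,d)\le P\qquad\text{if } n\ge200P^5\text{ and }k\le (P-1)/4.$$

On the other hand, $A(n,d)\le2\lfloor P/2\rfloor$ by Plotkin's bound [13]. It follows that, for suitable $d$, a level of order $n^{1/5}$ is needed. It also follows that the guarantee of exactness at level $A(n,d)$ cannot be improved by more than a factor of four.

Both proofs give a parameter a value that no code can realize. This idea goes back to Grigoriev's lower bound for knapsack [7]. It also underlies Laurent's bound for the cut polytope [10], and Potechin [14] developed it for symmetric problems.

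In Sect. 3 the parameter is the size of the simplex code. We describe this code by pseudoprobabilities of subspaces and pass to its dual by Fourier transform, as Coregliano, Jeronimo and Jones [2] do for linear codes. The difficulty is that each variable involves all $n$ coordinates, so interpolation controls only a part of the moment matrix of polynomial dimension. We control the rest by a decomposition along the lattice of subspaces, together with the multiplicity argument of Sarnak and Xue [19].

In Sect. 4 we take a tensor power of Grigoriev's solution on a nonintegral number of words, and then repair the distance constraints.

*Some notation* We write $[N]:=\{1,\dots,N\}$ and $(m)_r:=m(m-1)\cdots(m-r+1)$. The linear span of words is denoted by $\langle a_1,\dots,a_s\rangle$, and restriction to a set $T$ of coordinates by $|_T$. Norms are Euclidean for vectors and Frobenius for matrices.

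## 2 Algebraic preliminaries

### 2.1 Modules over products of symmetric groups

Let $H=\prod_c Sym(\Omega_c)$, where the finite sets $\Omega_c$, called *cells*, are disjoint. All modules are real and finite-dimensional, with an invariant inner product. An irreducible $H$-module is a tensor product of Specht modules, indexed by one partition $\lambda^c$ of $|\Omega_c|$ for each cell (see [16]). We call $\max_c(|\Omega_c|-\lambda_1^c)$ its *depth*.

Every $H$-module has an orthogonal decomposition

$$E=E^{\le D}\oplus E^{>D}$$

according to the depth of its constituents. By Schur's lemma, equivariant maps respect this decomposition.

**Lemma 1** *Let $E$ be an irreducible $H$-module.*

(i) *Let $T$ contain exactly $D$ points of each cell. Then $E$ has depth at most $D$ if and only if the pointwise stabilizer of $T$ fixes a nonzero vector of $E$.*

(ii) *Suppose that $E$ has depth greater than $D$. Suppose also that some nonzero vector of $E$ is fixed by $\prod_cSym(\Omega_c')$, where $\Omega'_c\subseteq\Omega_c$ and $|\Omega_c'|\ge N\ge D$. Then $\dim E\ge\binom ND$.*

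*Proof* By the branching rule, the Specht module of $\lambda$ has a nonzero $Sym(t)$-fixed vector exactly when $\lambda_1\ge t$. This gives (i).

In (ii), it shows that some $\lambda=\lambda^c$ has $\lambda_1\ge N$ and more than $D$ boxes below the first row. Take a subdiagram consisting of the first row and $D$ further boxes. Put $1,\dots,D$ at the start of the first row. Any $D$ of the numbers $D+1,\dots,D+\lambda_1$ can then be placed in the lower boxes to give a standard tableau of the subdiagram. Each of these tableaux extends to $\lambda$, so $\dim E\ge\binom{\lambda_1}D$. □

### 2.2 Invariant kernels on a nonintegral number of labels

The following is an elementary form of Deligne's interpolation of the symmetric groups [4]. It is used only in Sect. 4. Fix $k$ and a real number $m\ge4k$.

A *label* is a positive integer. The *type* of a tuple of labels is the partition of its positions into classes of equal entries. Suppose that $g(I,J)$ depends only on the type of the concatenation of $I$ and $J$. For $J\in[N]^t$, the sum $\sum_{I\in[N]^s}g(I,J)$ is a polynomial in $N$ that depends only on the type of $J$. We denote its value at $N=m$ by $\sum^*_Ig(I,J)$.

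Such sums can be reordered and multiplied out in the usual way, because these rules are polynomial identities in $N$. In a sum $\sum_I^*g(I)$ with no free labels, a type with $r$ classes has weight $(m)_r$. All these weights are positive if $I$ has at most $3k$ entries.

A *kernel* assigns to each pair $I,J$ of $k$-tuples of labels a real square matrix $K(I,J)$, of a fixed order, depending only on the type of $(I,J)$. The kernels of a given order form a finite-dimensional unital $*$-algebra with an inner product:

$$(KK')(I,J):={\sum_G}^{*}K(I,G)K'(G,J),\qquad K^*(I,J):=K(J,I)^{\mathsf T},$$

$$\langle K,K'\rangle:={\sum_{I,J}}^{*}\operatorname{Tr}\big(K(I,J)^{\mathsf T}K'(I,J)\big).$$

Left multiplication is a faithful $*$-representation of this algebra, as in [3]. Call $K=K^*$ *positive* if $\langle F,KF\rangle\ge0$ for all kernels $F$ of the same order. The square root of a positive semidefinite operator is a polynomial in that operator. Hence a positive kernel can be written as $K=Q^*Q$ for some kernel $Q$.

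**Lemma 2** (i) *If $K$ is positive, then $\sum^*_{I,J}K(I,J)\succeq0$.*

(ii) *If $K_1$ and $K_2$ are positive, then so is the kernel $K(I,J):=K_1(I,J)\otimes K_2(I,J)$.*

*Proof* For (i), write $K=Q^*Q$ and set $B_G:=\sum^*_JQ(G,J)$. The sum equals $\sum^*_GB_G^{\mathsf T}B_G$.

For (ii), write $K_i=Q_i^*Q_i$. Then

$$\langle F,KF\rangle={\sum_{G,G_1,G_2}}^{\!\!\!*}\ \Big\|{\sum_J}^{*}\big(Q_1(G_1,J)\otimes Q_2(G_2,J)\big)F(J,G)\Big\|^2.$$

This is nonnegative, since the outer sum involves $3k$ labels. □

## 3 The hierarchy for single-error-correcting codes

Throughout this section $k$ is fixed, $q:=n+1$, and $4^k\mid q$. The phrase "for large $q$" refers to multiples of $4^k$.

### 3.1 Balanced subspaces

Call a subspace of $\mathbb F_2^n$ *balanced* if all its nonzero words have weight $q/2$. Let $\mathcal S_r$ be the set of balanced subspaces of dimension $r$.

Fourier inversion on $\mathbb F_2^r$ shows that an $r\times n$ matrix generates a member of $\mathcal S_r$ if and only if each nonzero column occurs $q/2^r$ times and the zero column occurs $q/2^r-1$ times. Hence, for $r\le2k$, the set $\mathcal S_r$ is nonempty and $Sym(n)$ acts transitively on the ordered bases of its members.

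The *cells* of $V\in\mathcal S_r$ are the classes of coordinates with equal columns. Let $H_V$ be the product of the symmetric groups on these cells. It consists of the coordinate permutations that fix every word of $V$.

For $r<2k$, we have $V+\langle u\rangle\in\mathcal S_{r+1}$ exactly when $u$ has $q/2^{r+1}$ ones in each cell of $V$. The number of such words $u$ is

$$e_r=\frac12\binom{q/2^r}{q/2^{r+1}}^{2^r}.$$

Define $\pi_0:=1$ and $\pi_{r+1}:=\pi_r(q-2^r)/e_r$. For a subspace $V$ of dimension $r\le2k$, put $\pi(V):=\pi_r$ if $V$ is balanced, and $\pi(V):=0$ otherwise. Since $2^n(q+1)^{-2^r}\le e_r\le2^n$, we have

$$2^{-rn}\le\pi_r\le q^{O(1)}2^{-rn}. \tag{4}$$

Suppose for a moment that $q$ is a power of two. Let $\mathbf C$ be a uniformly random balanced subspace of size $q$, that is, a random simplex code. The members of $\mathcal S_r$ have $e_0\cdots e_{r-1}$ ordered bases in total, and $\prod_{i<r}(q-2^i)$ of these lie in $\mathbf C$. By transitivity,

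$$\pi(V)=\Pr(V\subseteq\mathbf C)\qquad\text{if $q$ is a power of two.} \tag{5}$$

For general $q$, the definition gives

$$\sum_{a\in\mathbb F_2^n}\pi(V+\langle a\rangle)=q\,\pi(V)\qquad(\dim V<2k). \tag{6}$$

For a subspace $W$ of dimension $j\le k$, put

$$\mathcal S_k(W):=\{U\in\mathcal S_k\mid U\supseteq W\},\qquad \beta_j:=\prod_{i=j}^{k-1}\frac{q-2^i}{2^k-2^i}.$$

Note that $1\le\beta_j\le q^k$. If the sum in (6) is restricted to the words outside a given $i$-dimensional subspace of $V$, its value becomes $(q-2^i)\pi(V)$. Extending a basis of $W$ one word at a time, we obtain

$$\sum_{U\in\mathcal S_k(W)}\pi(U+V)=\beta_j\,\pi(V)\qquad(W\subseteq V,\ \dim V\le k+j). \tag{7}$$

Our main object is the matrix

$$\mathcal M:=\big(\pi(U+U')/\pi_k\big)_{U,U'\in\mathcal S_k}.$$

It acts on $\mathcal H:=\mathbb R^{\mathcal S_k}$ and commutes with $Sym(n)$. Let $\chi_W\in\mathcal H$ be the incidence vector of $\mathcal S_k(W)$. Two applications of (7) give

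$$\pi_k\,\chi_Z^{\mathsf T}\mathcal M\chi_W=\beta_i\beta_j\,\pi(Z+W)\qquad(i=\dim Z\le k,\ j=\dim W\le k). \tag{8}$$

**Proposition 1** *For large $q$, the matrix $\mathcal M$ is positive semidefinite.*

For powers of two this follows from (5). The next two subsections transfer it to the other values of $q$.

### 3.2 Vectors of bounded depth

For $W\in\mathcal S_j$ with $j\le k$, let $\mathcal H_W\subseteq\mathcal H$ consist of the vectors supported on $\mathcal S_k(W)$. The group $H_W$ acts transitively on $\mathcal S_k(W)$. Depth in $\mathcal H_W$ always refers to this group. The principal submatrix $\mathcal M_W$ of $\mathcal M$ indexed by $\mathcal S_k(W)$ commutes with $H_W$.

**Lemma 3** *For every $D\ge1$ there is a constant $C=C(k,D)$ such that, for large $q$ and every balanced $W$ of dimension at most $k$:*

(i) $\dim\mathcal H_W^{\le D}\le q^C$;

(ii) *$f^{\mathsf T}\mathcal Mf\ge q^{-C}\|f\|^2$ for every $f\in\mathcal H_W^{\le D}$ orthogonal to $\mathcal H_W^{\le D}\cap\ker\mathcal M$.*

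*Proof* Fix a basis $w_1,\dots,w_j$ of $W$ and a set $T$ containing $D$ coordinates of each cell of $W$. Identify $T$ with $\mathbb F_2^j\times[D]$, so that the words $w_i|_T$ do not depend on $q$. Let $H_{W,T}$ be the pointwise stabilizer of $T$ in $H_W$, and let $E$ be its fixed space in $\mathcal H_W$. By Lemma 1(i), $E\subseteq\mathcal H_W^{\le D}$, and every submodule of $\mathcal H_W^{\le D}$ is generated by its intersection with $E$.

*A basis of $E$.* For each subspace $Q$ with $W|_T\subseteq Q\subseteq\mathbb F_2^T$ and $\dim Q\le k$, put

$$O_Q:=\{U\in\mathcal S_k(W)\mid U|_T=Q\}.$$

These sets partition $\mathcal S_k(W)$, and they are nonempty for large $q$.

The words $w_i|_T$ are independent, so we may extend them to a fixed basis of $Q$. Given $U\in O_Q$, lift this basis to $U$, starting with $w_1,\dots,w_j$, and complete it to a basis of $U$ by words that vanish on $T$. The generator matrices obtained for different $U\in O_Q$ agree on $T$ and in their first $j$ rows. They also have the same multiset of columns. Thus $O_Q$ is a single orbit of $H_{W,T}$.

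The incidence vectors of the sets $O_Q$ therefore form a basis of $E$, of size independent of $q$. Since $E$ has at most $n^{|T|}$ images under $H_W$, part (i) follows.

*Rationality.* Let $V\supseteq W$ be balanced of dimension $r$, where $k\le r\le k+j$. A *pattern* of $V$ is the restriction to $T$ of a generator matrix of $V$ that starts with $w_1,\dots,w_j$. For large $q$, every $r\times T$ matrix with first rows $w_1|_T,\dots,w_j|_T$ is a pattern of some such $V$. We claim that

$$\sum_{U\in O_Q}\frac{\pi(U+V)}{\pi(V)}=\Phi_{\tau,Q}(q), \tag{9}$$

where $\Phi_{\tau,Q}$ is a rational function depending only on $Q$ and a pattern $\tau$ of $V$.

Up to the constant factor $\prod_{i=j}^{k-1}(2^k-2^i)$, we may sum instead over the sequences $u_1,\dots,u_{k-j}$ that are independent modulo $W$ and satisfy $(W+\langle u_1,\dots,u_{k-j}\rangle)|_T=Q$. Add these words to $V$ one at a time, maintaining a basis of the current space.

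- If $u_i$ lies in the current space, record its coefficients in the current basis.
- Otherwise, record $u_i|_T$ and append $u_i$ to the basis.

The set of possible records does not depend on $q$. Together with $\tau$, the record determines whether the sequence satisfies the two conditions above.

The total contribution of a record is a product with one factor for each step. A step of the first kind has factor $1$. A step of the second kind, from a balanced space of dimension $s$, has factor

$$(q-2^s)\prod_c\frac{(h)_{a_c}\,(n_c-h)_{b_c}}{(n_c)_{a_c+b_c}},\qquad h:=q/2^{s+1}.$$

Here $c$ runs over the current cells, $n_c\in\{2h,2h-1\}$ is the size of the cell, and $a_c,b_c$ are the numbers of ones and zeros that $u_i|_T$ prescribes in it. Indeed, the product over $c$ is the fraction of the $e_s$ balanced extensions that have the prescribed restriction. The numbers $a_c,b_c$ depend only on $\tau$ and the record. This proves (9).

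Thus $\Phi=(\Phi_{\tau,Q})$ is a matrix of rational functions, of fixed size. Let $f\in E$ take the value $\xi_Q$ on $O_Q$. Let $U'\in\mathcal S_k$ and put $V:=U'+W$. If $V$ is not balanced, then $(\mathcal Mf)_{U'}=0$. If $V$ is balanced with pattern $\tau$, then

$$(\mathcal Mf)_{U'}=\frac{\pi(V)}{\pi_k}\,(\Phi(q)\xi)_\tau. \tag{10}$$

For each $Q$, select the row of $\Phi$ belonging to the pattern constructed above for the members of $O_Q$. These rows form a square matrix $B$. By (10), $B(q)$ represents $\mathcal M_W$ on $E$. In particular, it is diagonalizable with real eigenvalues.

*Transfer.* First let $q$ be a large power of two, and put $F:=\sum_{U\subseteq\mathbf C}f_U$. By (5), $\pi_kf^{\mathsf T}\mathcal Mf=\mathbb E[F^2]$. So the eigenvalues of $B(q)$ are nonnegative. Moreover, $B(q)\xi=0$ forces $F=0$ identically, and then

$$\pi(V)(\Phi(q)\xi)_\tau=\mathbb E[F\cdot 1_{V\subseteq\mathbf C}]=0$$

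for every pattern $\tau$. Hence, at all large powers of two,

- $\operatorname{rank}\Phi(q)=\operatorname{rank}B(q)$, and
- all coefficients of $\det(zI+B(q))=\sum_ic_i(q)z^i$ are nonnegative.

A rational function has constant sign for large arguments, and a matrix of rational functions has constant rank for large arguments. Both properties therefore hold for all large $q$.

The first property and (10) give $E\cap\ker\mathcal M_W\subseteq\ker\mathcal M$. The second shows that $B(q)$ has no negative eigenvalue. Let $t$ be the least index with $c_t\not\equiv0$. The reciprocals of the positive eigenvalues of $B(q)$ sum to $c_{t+1}(q)/c_t(q)$. This is at most $q^C$ for a suitable $C$, so each positive eigenvalue is at least $q^{-C}$.

Finally, every eigenspace of $\mathcal M_W$ in $\mathcal H_W^{\le D}$ is a submodule, and so is generated by vectors of $E$. Hence the eigenspace for $0$ equals $\mathcal H_W^{\le D}\cap\ker\mathcal M$, and all other eigenvalues on $\mathcal H_W^{\le D}$ are at least $q^{-C}$. This gives (ii). □

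### 3.3 Positive semidefiniteness of the whole matrix

Let $D_0,\dots,D_k$ be positive integers, to be chosen below independently of $q$. Form the external orthogonal sums

$$\mathcal E_j:=\bigoplus_{W\in\mathcal S_j}\mathcal H_W^{\le D_j}.$$

For $f=(f_W)\in\mathcal E_j$, put $\sigma(f):=\sum_Wf_W\in\mathcal H$.

For $R\in\mathcal S_l$ with $l<j$, let $\mathcal E_j(R)\subseteq\mathcal E_j$ be the sum of the terms with $W\supseteq R$. Let $f^R$ denote the orthogonal projection of $f$ onto it. The group $H_R$ acts on $\mathcal E_j(R)$, permuting the summands, and depth in $\mathcal E_j(R)$ refers to this action. The map $\sigma:\mathcal E_j(R)\to\mathcal H_R$ is equivariant.

For $l<i\le j\le k$, define an $H_R$-invariant bilinear form on $\mathcal E_i(R)\times\mathcal E_j(R)$ by

$$b_R(f,g):=\sum_{Z\in\mathcal S_i,\ W\in\mathcal S_j:\ Z\cap W=R}f_Z^{\mathsf T}\mathcal Mg_W.$$

**Lemma 4** *There is a constant $C'=C'(k,D_i,D_j)$ such that, for every fixed $D$ and large $q$,*

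$$|b_R(f,g)|\le q^{C'-D/2}\|f\|\,\|g\|\qquad\text{for all } f\in\mathcal E_i(R)^{>D},\ g\in\mathcal E_j(R).$$

*Proof* The implied constants in this proof depend only on $k,D_i,D_j$.

By transitivity, the orthogonal projector onto $\mathcal H_W^{\le D_j}$ has constant diagonal on $\mathcal S_k(W)$. By (7), this set has $\beta_j\pi_j/\pi_k$ elements. Lemma 3(i) therefore shows that every entry of a unit vector $v\in\mathcal H_W^{\le D_j}$ has absolute value at most $q^{O(1)}(\pi_k/\pi_j)^{1/2}$. The analogous bound holds for a unit vector $u\in\mathcal H_Z^{\le D_i}$.

Suppose that $Z\cap W=R$, so that $\dim(Z+W)=i+j-l$. The entries of $\mathcal M$ are nonnegative, so (8) and (4) give

$$|u^{\mathsf T}\mathcal Mv|\le q^{O(1)}\frac{\pi_k}{\sqrt{\pi_i\pi_j}}\,\chi_Z^{\mathsf T}\mathcal M\chi_W\le q^{O(1)}\frac{\pi_{i+j-l}}{\sqrt{\pi_i\pi_j}}\le q^{O(1)}2^{-n(i+j-2l)/2}.$$

Let $\mathcal B:\mathcal E_i(R)\to\mathcal E_j(R)$ be the operator that represents $b_R$. There are at most $2^{n(i+j-2l)}$ pairs $(Z,W)$. In orthonormal bases of the summands, each pair contributes a block with $q^{O(1)}$ entries. Consequently,

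$$\operatorname{Tr}(\mathcal B^{\mathsf T}\mathcal B)\le q^{O(1)}.$$

The module $\mathcal E_i(R)$ is contained in the permutation module on the pairs $(Z,U)\in\mathcal S_i\times\mathcal S_k$ with $R\subseteq Z\subseteq U$. The stabilizer of such a pair contains $H_U$. By Frobenius reciprocity, each constituent of $\mathcal E_i(R)$ has a nonzero vector fixed by some $H_U$.

The cells of $U$ refine those of $R$ and have at least $q/2^k-1$ elements. By Lemma 1(ii), every constituent of depth greater than $D$ has dimension at least $\binom{q/2^k-1}{D}$, which is at least $q^{D-1}$ for large $q$.

The operator $\mathcal B^{\mathsf T}\mathcal B$ is equivariant. Each of its eigenvalues on $\mathcal E_i(R)^{>D}$ therefore has multiplicity at least $q^{D-1}$, and so is at most $q^{O(1)-D}$. □

*Proof of Proposition 1* Set $D_k:=1$, and write $C_j:=C(k,D_j)$ for the constants of Lemma 3. Choose $D_{k-1},\dots,D_0$ in this order. By Lemma 4, we can take $D_l$ so large that, for all $l<i\le j\le k$, all $R\in\mathcal S_l$ and large $q$,

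$$|b_R(f,g)|\le q^{-1-(C_i+C_j)/2}\|f\|\,\|g\|\qquad\big(f\in\mathcal E_i(R)^{>D_l},\ g\in\mathcal E_j(R)\big). \tag{11}$$

Call $f\in\mathcal E_j$ *reduced* if it is orthogonal to

(a) the space $\bigoplus_{W\in\mathcal S_j}(\mathcal H_W^{\le D_j}\cap\ker\mathcal M)$, and

(b) the spaces $\mathcal E_j(R)^{\le D_l}$, for all $l<j$ and $R\in\mathcal S_l$.

Condition (b) says that $f^R\in\mathcal E_j(R)^{>D_l}$.

Every element of $\mathcal E_j$ is the sum of a reduced element and elements of the spaces in (a) and (b). The map $\sigma$ sends the space in (a) into $\ker\mathcal M$. It sends $\mathcal E_j(R)^{\le D_l}$ into $\mathcal H_R^{\le D_l}\subseteq\sigma(\mathcal E_l)$. Moreover $\sigma(\mathcal E_k)=\mathcal H$, because $\mathcal H_U$ is a trivial module of dimension one for $U\in\mathcal S_k$. Working downwards from $j=k$, we can therefore write any $v\in\mathcal H$ as

$$v\equiv\sum_{j=0}^k\sigma(f_j)\pmod{\ker\mathcal M},\qquad f_j=(f_W)_{W\in\mathcal S_j}\text{ reduced}.$$

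Put $a_j:=q^{-C_j/2}\|f_j\|$. We have $v^{\mathsf T}\mathcal Mv=\sum_{Z,W}f_Z^{\mathsf T}\mathcal Mf_W$, where $Z$ and $W$ run over the balanced subspaces of dimension at most $k$. There are three kinds of terms.

*Equal subspaces.* By (a) and Lemma 3(ii), the terms with $Z=W$ sum to at least $\sum_ja_j^2$.

*Strictly nested subspaces.* Fix $Z\in\mathcal S_i$ and $j>i$. The terms with $Z\subset W\in\mathcal S_j$ sum to $f_Z^{\mathsf T}\mathcal M_Z\,\sigma(f_j^Z)$. This vanishes, since $\mathcal M_Zf_Z\in\mathcal H_Z^{\le D_i}$, while $\sigma(f_j^Z)\in\mathcal H_Z^{>D_i}$ by (b). The terms with $W\subset Z$ cancel in the same way.

*Incomparable subspaces.* Fix the dimensions $i,j,l$ of $Z$, $W$ and $Z\cap W$. By symmetry we may assume $l<i\le j$. These terms sum to $\sum_{R\in\mathcal S_l}b_R(f_i^R,f_j^R)$. A space of dimension at most $k$ has at most $2^{k^2}$ subspaces of dimension $l$. Hence $\sum_R\|f_i^R\|^2\le2^{k^2}\|f_i\|^2$, and likewise for $f_j$. By (b), (11) and the Cauchy–Schwarz inequality, the sum has absolute value at most $2^{k^2}a_ia_j/q$.

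Altogether,

$$v^{\mathsf T}\mathcal Mv\ge\Big(1-\frac{k(k+1)2^{k^2}}q\Big)\sum_ja_j^2,$$

which is nonnegative for large $q$. □

### 3.4 Passing to the dual code

**Theorem 1** *For every $k\ge1$ there is an $n_0(k)$ such that*

$$\ell^{(k)}(n,3)=\frac{2^n}{n+1}$$

*whenever $n\ge n_0(k)$ and $4^k\mid n+1$.*

*Proof* A ball of radius one is a clique of $\mathcal G(n,3)$. So $M_1(y)\succeq0$ implies that the values $y_{\{x\}}$ sum to at most $1$ on each ball. Summing over all balls gives the upper bound.

For the lower bound, take commuting indeterminates $Y_a$ for $a\in\mathbb F_2^n$. Define a linear functional on the polynomials of degree at most $2k$ by

$$L(Y_{a_1}\cdots Y_{a_s}):=\pi(\langle a_1,\dots,a_s\rangle).$$

By (8) and Proposition 1, $L(p^2)\ge0$ whenever $\deg p\le k$. Put

$$X_x:=\frac1q\sum_a(-1)^{a\cdot x}Y_a.$$

Identity (6) says that $L(X_0p)=L(p)$ for $\deg p<2k$. Since $\langle a+b,b\rangle=\langle a,b\rangle$, the substitution $a\mapsto a+b$ in the double sum gives

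$$L(X_xX_{x'}\,p)=L(X_xX_{x+x'}\,p)\qquad(\deg p\le2k-2). \tag{12}$$

Taking $x'=x$ yields $L(X_x^2p)=L(X_xp)$.

Now define $X_S:=\prod_{x\in S}X_x$ and $y_S:=L(X_S)$. Then $y_\emptyset=1$ and $M_k(y)=(L(X_SX_{S'}))_{S,S'}\succeq0$.

We next check the edge conditions. A word $a$ of weight $q/2$ satisfies $\sum_i(-1)^{a_i}=-1$. Average this identity and its square over all such $a$. This shows that $(-1)^{a\cdot z}$ has mean $-1/n$ whenever $z$ has weight one or two. For such $z$,

$$L(X_z^2)=L(X_z)=\frac1q\Big(1-\frac{q-1}n\Big)=0.$$

By (12) and the Cauchy–Schwarz inequality, $y_{\{x,x+z\}}=L(X_xX_z)=0$. Thus $y$ is feasible for (1). Its objective value is $L(\sum_xX_x)=2^nL(Y_0)/q=2^n/q$. □

### 3.5 Comparison with Johnson's bound

**Corollary 1** *Fix $k$ and let $n$ be sufficiently large.*

(i) $\ell^{(k)}(n,3)\ge2^n/(n+4^k)$.

(ii) *If $3\cdot4^k\mid n+1$, then*

$$\ell^{(k)}(n,3)-A(n,3)\ge\frac{2^{n+3}}{(n+1)(n^2+7)}.$$

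*These statements and Theorem 1 also hold for $\ell_+^{(k)}$, with $16^k$ in place of $4^k$.*

*Proof* Restricting a feasible solution to the two halves of the cube gives $\ell^{(k)}(n+1,3)\le2\ell^{(k)}(n,3)$, as in [6]. To obtain (i), apply Theorem 1 to the least $n'\ge n$ with $4^k\mid n'+1$.

In (ii) we have $n\equiv5\pmod6$. We recall Johnson's argument [8] for this case. The codewords at distance three from a given codeword determine edge-disjoint triangles in $K_n$. The uncovered edges form a graph with even degrees, and their number is $1$ modulo $3$. Hence there are at least four of them.

Each uncovered edge gives a word at distance exactly two from the code. Such a word is at distance two from at most $(n-1)/2$ codewords. Therefore

$$A(n,3)\Big(n+1+\frac8{n-1}\Big)\le2^n,$$

and (ii) follows from Theorem 1. The last assertion follows from (3). □

Appending a parity bit identifies $\mathcal G(n,3)$ with the subgraph of $\mathcal G(n+1,4)$ on the words of even weight. So these results also cover the even-weight formulation for distance four.

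They apply as well to Schrijver's bound, to Laurent's bounds $\ell_+$ and $\ell_{++}$, and to the quadruple bound of [6]. Each of these lies between $\ell^{(4)}$ and Delsarte's bound. For $d=3$ they therefore all equal $2^n/(n+1)$ when $n$ is large and $256\mid n+1$.

## 4 The hierarchy in the Plotkin range

In this section $n/2<d\le n$ and $P:=2d/(2d-n)$, so that

$$\frac dn=\frac12+\frac1{2(P-1)}.$$

We use the classical bounds of Plotkin [13] and Delsarte [5]:

$$A(n,d)\le2\lfloor P/2\rfloor,\qquad\ell_+^{(1)}(n,d)\le P. \tag{13}$$

### 4.1 A nonintegral number of words

Let $m\ge4k$ be real. For $s\le2k$, give a vector in $\{0,1\}^s$ with $a$ ones the probability

$$\frac{(m/2)_a\,(m/2)_{s-a}}{(m)_s}.$$

These are the local distributions of Grigoriev's knapsack solution [7]. They are positive, exchangeable and consistent under taking marginals. Thus any set of at most $2k$ labels $i$ carries jointly distributed bits $z_i$. Taking $n$ independent copies gives random words $c_i\in\mathbb F_2^n$.

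With the sums of Sect. 2.2, define a linear functional on the polynomials of degree at most $2k$ in commuting indeterminates $X_x$ by

$$L(X_{x_1}\cdots X_{x_s}):={\sum_{i_1,\dots,i_s}}^{\!\!*}\ \Pr(c_{i_1}=x_1,\dots,c_{i_s}=x_s). \tag{14}$$

Then $L(1)=1$, and $L(p\sum_xX_x)=mL(p)$ for $\deg p<2k$.

**Lemma 5** *We have $L(p^2)\ge0$ whenever $\deg p\le k$.*

*Proof* Consider the kernel

$$K(I,J)_{u,v}:=\Pr(z_I=u,\ z_J=v)\qquad(u,v\in\{0,1\}^k).$$

Clearly $K=K^*$. To prove that $K$ is positive, fix a kernel $F$ and regard $\langle F,KF\rangle$ as a rational function of $m$.

Suppose that $m$ is a large even integer. The bits then come from a uniformly random $z\in\{0,1\}^m$ of weight $m/2$, and

$$\langle F,KF\rangle=\mathbb E_z\sum_{G\in[m]^k}\Big\|\sum_{J\in[m]^k}F(J,G)_{z_J}\Big\|^2,$$

where the subscript selects a row. Let $\gamma$ record the type of $G$ together with the bits $z_G$. The inner sum is a vector $p_\gamma(m)$ of polynomials that depend only on $\gamma$. If $\gamma$ has $a_\gamma$ classes with bit $1$ and $b_\gamma$ classes with bit $0$, we obtain

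$$\langle F,KF\rangle=\sum_\gamma(m/2)_{a_\gamma}(m/2)_{b_\gamma}\|p_\gamma(m)\|^2.$$

This is an identity of rational functions, so it holds for every real $m\ge4k$. Its right side is nonnegative there, since $a_\gamma,b_\gamma\le k$. Hence $K$ is positive.

By Lemma 2, $\sum^*_{I,J}K(I,J)^{\otimes n}\succeq0$. The rows and columns of this matrix are indexed by $k$-tuples of words, and its entries are $L(X_{x_1}\cdots X_{x_k}X_{x'_1}\cdots X_{x'_k})$. This proves the lemma for homogeneous $p$ of degree $k$. In general, multiply the part of $p$ of degree $s$ by $(\sum_xX_x/m)^{k-s}$. This does not change $L(p^2)$. □

### 4.2 Enforcing the minimum distance

When $m<P$, two of the random words are rarely too close. We delete the moments in which this happens, and restore positive semidefiniteness by adding moment vectors of small codes. Repairs of nearly feasible solutions occur, in a different form, in the work of Raghavendra and Steurer [15].

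**Theorem 2** *Let $n/2<d\le n$ and $P=2d/(2d-n)$. For every $k\ge1$ and every real $m$ with $4k\le m<P$,*

$$\ell_+^{(k)}(n,d)\ge\frac m{1+\varepsilon},\qquad\text{where }\ \varepsilon:=\exp\Big(3m-\frac{n(P-m)^2}{2P^4}\Big).$$

*Proof* If $n<m^2$, the claimed bound is below $1$. So assume $n\ge m^2$.

Two words with distinct labels differ in each coordinate independently, with probability $\frac12+\frac1{2(m-1)}$. This exceeds $d/n$ by at least $(P-m)/(2P^2)$. By Hoeffding's inequality, their distance is less than $d$ with probability at most

$$\eta:=\exp\big(-n(P-m)^2/(2P^4)\big).$$

Write $X_S:=\prod_{x\in S}X_x$. Put $y^0_S:=L(X_S)$ if $S$ is stable, and $y_S^0:=0$ otherwise. Distinct words require distinct labels. So, for a stable set $S=\{x_1,\dots,x_s\}$,

$$y^0_S=(m)_s\Pr(c_1=x_1,\dots,c_s=x_s).$$

If $s<2k$, adding one word multiplies this value by at most

$$(m-s)\Big(\frac{m/2}{m-s}\Big)^n\le m\Big(1+\frac2m\Big)^{-n}\le1.$$

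Thus $y^0$ satisfies (2). It also satisfies the edge conditions, and its objective value is $m$.

Let $\mathcal C$ be the family of stable sets of size at most $k$. For $S,S'\in\mathcal C$, put

$$\Delta_{S,S'}:=L(X_SX_{S'})-y^0_{S\cup S'},\qquad\rho_S:=\sum_{S'\in\mathcal C}\Delta_{S,S'}.$$

The number $\Delta_{S,S'}$ consists of exactly those terms of (14) in which two distinct labels carry words at distance less than $d$, including distance zero. In particular, it is nonnegative. A pair of sets of sizes $s,s'$ has $s!\,s'!$ orderings, so a union bound over the pairs of labels gives

$$\sum_{S\in\mathcal C}\rho_S\le\sum_{s,s'\le k}\frac{m^{s+s'}}{s!\,s'!}\binom{2k}2\eta\le2k^2e^{2m}\eta. \tag{15}$$

For a stable set $T$, let $\zeta(T)$ be the vector with $\zeta(T)_S=1$ if $S\subseteq T$, and $\zeta(T)_S=0$ otherwise. Define

$$y:=y^0+2^k\sum_{S\in\mathcal C}\rho_S\sum_{T\subseteq S}\zeta(T).$$

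This vector satisfies (2) and vanishes on all nonstable sets. To prove $M_k(y)\succeq0$, it therefore suffices to consider vectors $p$ supported on $\mathcal C$. The matrix $\Delta$ is symmetric and entrywise nonnegative, so Lemma 5 gives

$$p^{\mathsf T}M_k(y^0)p\ge-p^{\mathsf T}\Delta p\ge-\sum_{S\in\mathcal C}\rho_Sp_S^2.$$

Put $\hat p(T):=\sum_{S\subseteq T}p_S$, so that $p^{\mathsf T}M_k(\zeta(T))p=\hat p(T)^2$. Möbius inversion and the Cauchy–Schwarz inequality give

$$p_S^2\le2^k\sum_{T\subseteq S}\hat p(T)^2.$$

Hence $p^{\mathsf T}M_k(y)p\ge0$.

Finally, (15) and $2k^24^k\le e^{4k}\le e^m$ give $1\le y_\emptyset\le1+e^{3m}\eta=1+\varepsilon$. So $y/y_\emptyset$ is feasible, with objective value at least $m/(1+\varepsilon)$. □

### 4.3 Comparison with Plotkin's bound

**Corollary 2** *Let $n/2<d\le n$ and $P=2d/(2d-n)$. If $n\ge200P^5$ and $1\le k\le(P-1)/4$, then*

$$P-\tfrac12\le\ell_+^{(k)}(n,d)\le P.$$

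*If in addition $P-2\lfloor P/2\rfloor\ge3/2$, then $\ell_+^{(k)}(n,d)\ge A(n,d)+1$.*

*Proof* Take $m:=P-1/4$ in Theorem 2. Then $\varepsilon\le e^{-3P}$, so

$$\frac m{1+\varepsilon}\ge m-Pe^{-3P}\ge P-\frac12.$$

The remaining assertions follow from (13). □

**Corollary 3** (i) *For every sufficiently large $n$ there is a $d>n/2$ such that*

$$\ell_+^{(k)}(n,d)\ge A(n,d)+1\qquad\text{for all } k\le\max\{n^{1/5}/12,\ A(n,d)/4\}.$$

(ii) *For every $k\ge1$,*

$$\sup_{n,d}\ \frac{\ell^{(k)}_+(n,d)}{A(n,d)}\ge1+\frac1{2k}.$$

*Proof* (i) Let $a$ be the largest even integer with $a+2\le(n/200)^{1/5}$. As $d$ varies, consecutive values of $P=1+n/(2d-n)$ near $a$ differ by $O(a^2/n)=o(1)$. Hence some $d$ gives $a+3/2\le P<a+2$. Corollary 2 applies to this $d$ for all $k\le a/4$. We have $A(n,d)\le a$ by (13), and $a/4\ge n^{1/5}/12$ for large $n$.

(ii) Fix $m$ and $P_0$ with $4k\le m<P_0<4k+2$. Let $n\to\infty$, choosing $d$ so that $P\to P_0$. Theorem 2 gives $\liminf\ell_+^{(k)}(n,d)\ge m$, while eventually $A(n,d)\le4k$ by (13). Now let $m$ tend to $4k+2$. □

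## 5 Some remaining questions

We have not estimated $n_0(k)$, so Theorem 1 says nothing about any particular small length. Its divisibility condition may also be stronger than necessary. For example, the quadruple bound for $A(20,4)=A(19,3)$ computed in [6] is $26214.4=2^{19}/20$, although $16\nmid20$. We do not know whether $4\mid n+1$ suffices for every fixed $k$ and large $n$.

In Corollary 1(ii) and Corollary 3(i), the relative gaps that we establish tend to zero. Our results leave open whether $\ell^{(k)}(n,d)/A(n,d)$ is unbounded for every fixed $k$, and whether some instances require a level exponential in $n$.
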